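# Attitude Filtering on the Special Orthogonal Group 3 with Isotropic Noise Is Exactly Finite-Dimensional After an Arbitrarily Small Loss of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous-time attitude filtering when both the gyro and the vector measurements carry white noise. The gyro bias is known, the reference vectors are constant, and each vector is measured with isotropic noise of known level. The problem is shown to become exactly solvable if the filter uses feedback to discard part of the vector data. For isotropic gyro noise of known level and every order $m$, a filter with $9+\binom{2m+3}{3}$ states is constructed. Its output, a polynomial of degree at most $m$ times a matrix Fisher density, is exactly the conditional density of the attitude given the retained data. This holds at every noise level and for a class of priors that includes the uniform one. From the uniform prior, the expected fraction of data discarded and the expected relative entropy between the full Bayesian posterior and the output are $O(1/m)$, uniformly in time. The same construction shows that a suitably weighted constant-gain complementary filter is, in steady state, an exact Bayesian filter for its own correction signal. When the gyro covariance is unknown and time-variant but has a known bound, a modified filter gives confidence regions with exact coverage for every motion.

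## I. Introduction

The subject of this paper is the probability law of the attitude of a rigid body given noisy sensor data. For a single set of vector measurements with isotropic Gaussian noise, the answer is classical. The negative log-likelihood is Wahba's loss [2], and the posterior under a uniform prior is a matrix Fisher distribution. The difficulty begins when measurements taken at different times have to be joined through a noisy gyro.

Gaussian filters, such as the multiplicative and invariant extended Kalman filters [3], [4], linearize the error dynamics. Filters of this type can be justified in the limit of small noise [5], but the uncertainty they report is approximate. Filters based on the matrix Fisher distribution [6]–[8] treat the measurement update exactly. Gyro noise drives the density out of that family, so an approximation is made at every propagation step. The recent score Kalman filter [9] likewise fits a density to finitely many propagated moments. There is a structural reason for these approximations. The exact filters of Kalman and Beneš [10] rest on a finite-dimensional estimation algebra. On a closed manifold with nondegenerate noise and nonconstant observations, that algebra is always infinite-dimensional [11].

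Nonlinear complementary filters [12], [13] are simple and almost globally stable, but they report no probability law. Hashim, Brown and McIsaac [1] set out to combine this simplicity with a rigorous treatment of noise. They designed filters on $\mathbb{SO}(3)$ in the senses of Ito and Stratonovich for an unknown gyro covariance, guided by the choice of potential function. Their analysis aims at ultimate bounds and treats the reconstructed attitude as exact. With noise in both sensors, Barrau and Bonnabel [4] proved that the error of a fixed-gain discrete-time filter converges to a stationary law, which they evaluate numerically.

An ideal stochastic attitude filter would 1) have finitely many states, 2) report a law that is exactly correct, and 3) use all the data. This paper shows that the first two requirements can be met if the third is relaxed by an arbitrarily small amount. The filter passes the vector measurements through a channel controlled by its own state. The Ito correction of the resulting likelihood cancels the term by which gyro noise destroys closure. With known bias, constant references and isotropic vector noise, the results are as follows.

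1. For isotropic gyro noise there is an exact filter of every order $m$. The filter of order zero is exact for any known, bounded and continuous gyro covariance (Theorem 1).
2. For isotropic gyro noise, a constant-gain complementary filter is exact in steady state. Its error is matrix Fisher distributed and independent of all its past estimates (Theorem 2).
3. For isotropic gyro noise, the expected loss of data is $O(1/m)$, and the filters converge to the full Bayesian filter uniformly in time (Theorem 3).
4. Exact coverage can be kept for every motion under an unknown gyro covariance with a known bound (Theorem 4).

Several ingredients have precedents. The cancellation is a condition of Beneš type, here enforced by feedback. Brigo [14] obtains closure by designing the drift of the signal, whereas here the signal is given. The preservation of polynomials is the mechanism of quasi-exactly solvable operators [15]. Gaussian channels chosen by feedback appear in stochastic localization [16] and in adaptive phase measurement [17]. On the circle, Viterbi [18] found the von Mises stationary law of the first-order phase-locked loop, which is the analogue of the marginal law in Theorem 2. We know of no earlier construction of exact filters with vanishing loss for this problem.

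Section II fixes the notation. Section III formulates the problem and states the auxiliary lemmas. Section IV presents the filters and their analysis, and Section V concludes.

## II. Mathematical Notation

For $3\times3$ matrices, $\langle A,B\rangle=\mathrm{Tr}\{A^\top B\}$ and $\|A\|^2=\langle A,A\rangle$. The identity matrix is $\mathbf I_3$, with columns $e_1,e_2,e_3$. For linear operators on $\mathbb R^{3\times3}$, $\mathrm{Id}$ is the identity and $\|\cdot\|_{\rm op}$ is the operator norm. We write $[x]_\times y=x\times y$, denote the inverse of $[\cdot]_\times$ by $\mathbf{vex}$, and put $\mathcal P_a(A)=\frac12(A-A^\top)$. For $R\in\mathbb{SO}(3)$ one has $[Rx]_\times=R[x]_\times R^\top$. Also,

$$
\langle A[x]_\times,B\rangle=-\langle A,B[x]_\times\rangle,\qquad \|A[x]_\times\|\le\|A\|\,\|x\|,\qquad \sum_j[e_j]_\times^2=-2\mathbf I_3. \tag{1}
$$

Integrals and densities on $\mathbb{SO}(3)$ refer to the uniform (Haar) probability measure. Relative entropy is denoted by $\mathrm{KL}(\cdot\|\cdot)$. Define

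$$
D_xf(R)=\frac{d}{ds}\Big|_{s=0}f\big(R\exp(s[x]_\times)\big),\qquad \Delta=\sum_jD_{e_j}^2 .
$$

Each $D_x$ is skew-adjoint. A function $\ell(R)=\langle F,R\rangle$ is called linear, and it satisfies $\Delta\ell=-2\ell$. A density proportional to $e^\ell$ is called matrix Fisher.

Let $\mathcal V_m$ be the space of functions on $\mathbb{SO}(3)$ given by polynomials of degree at most $m$ in the entries of $R$. Every $D_x$ preserves $\mathcal V_m$.

**Lemma 1.** *The space $\mathcal V_m$ has dimension $\binom{2m+3}{3}$. If $\ell$ is linear and $P\in\mathcal V_m$, then*

$$
\sum_j(D_{e_j}\ell)(D_{e_j}P)+m\,\ell P\in\mathcal V_m .
$$

The proof uses quaternions and is given in Appendix B.

## III. Problem Formulation in Stochastic Sense

Let $\bar\Omega=\Omega_m-b$ be the gyro reading with the bias removed, and let $\mathcal Q(t)\in\mathbb R^{3\times3}$ be the gyro noise matrix. The attitude obeys the stochastic kinematics of [1, eq. (16)], read in the sense of Stratonovich. The Ito form is

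$$
dR=R\big([\bar\Omega]_\times+C\big)dt-R[\mathcal Q\,d\beta]_\times,\qquad C=\tfrac12\sum_j[\mathcal Qe_j]_\times^2 . \tag{2}
$$

The generator, its adjoint and the associated bilinear form are

$$
\mathcal L=D_{\bar\Omega}+\tfrac12\sum_jD_{\mathcal Qe_j}^2,\quad 
\mathcal L^*=-D_{\bar\Omega}+\tfrac12\sum_jD_{\mathcal Qe_j}^2,\quad 
\Gamma(f,g)=\sum_j(D_{\mathcal Qe_j}f)(D_{\mathcal Qe_j}g).
$$

Constant nonzero inertial vectors $\mathrm v_1,\dots,\mathrm v_n$ are measured in the body frame as $dy_i=R^\top \mathrm v_i\,dt+r_i\,dw_i$. Here $r_i>0$, and the $w_i$ are independent standard Brownian motions.

These measurements can be compressed into one matrix. Stack the rows $y_i^\top/r_i$, and append simulated rows of pure noise if $n<3$. The drift of the stack is $OHR$, where $O$ has three orthonormal columns and

$$
H=\Big(\sum_i r_i^{-2}\,\mathrm v_i\mathrm v_i^\top\Big)^{1/2}.
$$

Multiplication by $O^\top$ removes only independent noise and leaves

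$$
dY=X\,dt+dW,\qquad X=HR\in\mathbb R^{3\times3}. \tag{3}
$$

The norm $\|X\|=\|H\|$ does not depend on $R$. The matrix $H$ may be singular, so the case of two vectors is included.

**Assumption 1.** The functions $\bar\Omega$ and $\mathcal Q$ are known, deterministic and continuous, and $\mathcal Q\mathcal Q^\top\le\sigma^2\mathbf I_3$ for a constant $\sigma>0$. The initial attitude $R_0$ and the standard Brownian motions $\beta\in\mathbb R^3$ and $W,B\in\mathbb R^{3\times3}$ are independent. The process $B$ is generated by the filter.

This assumption is in force except in Section IV-E. The gyro noise is *isotropic* if $\mathcal Q=\sigma\mathbf I_3$, in which case $C=-\sigma^2\mathbf I_3$. The dimensionless signal-to-noise ratio is $\gamma=\|H\|/\sigma$.

**Definition 1.** Let $S_t$ be a continuous process of symmetric operators on $\mathbb R^{3\times3}$, adapted to $(Y,B)$, with $0\le S_t\le\mathrm{Id}$. The *retained* and *discarded* records are

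$$
d\zeta=S^{1/2}dY+(\mathrm{Id}-S)^{1/2}dB,\qquad d\zeta^\perp=(\mathrm{Id}-S)^{1/2}dY-S^{1/2}dB. \tag{4}
$$

Let $\mathcal Z_t$ be the completed filtration of $\zeta$. The process $S$ is a *selection* if it is adapted to $\mathcal Z_t$.

The transformation in (4) is orthogonal. Hence

$$
d\zeta=S^{1/2}X\,dt+dW^1,\qquad d\zeta^\perp=(\mathrm{Id}-S)^{1/2}X\,dt+dW^2. \tag{5}
$$

By Lévy's characterization, $(W^1,W^2)$ is a standard Brownian motion in the filtration of $(W,B)$ enlarged at time zero by $R_0$ and the whole path of $\beta$. In particular, it is independent of the attitude path. The number $\|\mathrm{Id}-S_t\|_{\rm op}$ is the largest fraction of signal power lost in any direction. We call it the *discarded fraction*.

**Definition 2.** A filter is *exact* if it uses a selection and its output $p_t$ is the conditional density of $R_t$ given $\mathcal Z_t$, almost surely for every $t$.

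A region to which an exact filter assigns probability $1-\alpha$ contains the attitude with probability exactly $1-\alpha$. This remains true conditionally on everything the filter has reported so far.

Exactness must be accompanied by accuracy, since a filter could discard everything. Let $p_t^\star$ be the conditional law of $R_t$ given the full record $Y_{[0,t]}$. Put $\hat X_t=\mathbb E[X_t|\mathcal Z_t]$ and $X_t^\star=\mathbb E[X_t|Y_{[0,t]}]$, and define

$$
\mathcal E(T)=\frac1T\int_0^T\mathbb E\|X_t-\hat X_t\|^2dt,\qquad \mathcal E^\star(T)=\frac1T\int_0^T\mathbb E\|X_t-X^\star_t\|^2dt .
$$

These are the mean square errors of the body-frame vectors, with Wahba's weights $r_i^{-2}$. No causal estimator does better than $\mathcal E^\star(T)$.

For $N\in\mathbb R^{3\times3}$ write $\ell_N(R)=\langle N,HR\rangle$. The next lemma is a feedback version of Clark's pathwise filtering equation [19].

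**Lemma 2.** *Let $S$ be a selection and let $dN=A\,dt+S^{1/2}d\zeta$, where $N_0$ is deterministic and $A$ is continuous and $\mathcal Z_t$-adapted. Put $\ell_t=\ell_{N_t}$. Suppose that $P_t$ is smooth in $R$, continuously differentiable in $t$, and solves*

$$
\partial_tP=e^{-\ell}\mathcal L^*(e^{\ell}P)-\big(\langle A,HR\rangle+\tfrac12\langle HR,S(HR)\rangle-c\big)P \tag{6}
$$

*for some continuous scalar process $c$. If $P_0$ is deterministic and $R_0$ has density proportional to $P_0e^{\ell_0}$, then the conditional density of $R_t$ given $\mathcal Z_t$ is proportional to $P_te^{\ell_t}$.*

**Lemma 3.** *For every selection and every $T>0$,*

$$
\frac1T\int_0^T\mathbb E\|S_t^{1/2}(X_t-\hat X_t)\|^2dt\le\mathcal E^\star(T).
$$

**Proof:** Consider a channel $d\zeta=h\,dt+dW^1$ whose bounded input $h$ depends causally on a message independent of $W^1$ and on the past output. The mutual information between the message and the output on $[0,T]$ is $\frac12\int_0^T\mathbb E\|h_t-\mathbb E[h_t|\mathcal Z_t]\|^2dt$ [20], [21]. The two sides of the claim are therefore $2/T$ times the information about the attitude path in $\zeta$ and in $Y$, respectively. The record $\zeta$ is a function of $(Y,B)$, and $B$ is independent of $(R,Y)$. The data processing inequality finishes the proof. ∎

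**Lemma 4.** *Let $\mathcal Q=\sigma\mathbf I_3$, $\tau=\pi/(2\sigma\|H\|)$ and $\delta=1-\frac12e^{-2\pi\gamma}$. Let $\mathcal K$ be the Markov kernel that takes $R_s$ to the joint law of $R_{s+\tau}$ and the increments of $Y$ on $[s,s+\tau]$. Then, for all laws $\nu,\nu'$ on $\mathbb{SO}(3)$,*

$$
\mathrm{KL}(\nu\mathcal K\|\nu'\mathcal K)\le\delta\,\mathrm{KL}(\nu\|\nu').
$$

Lemmas 2 and 4 are proved in Appendix A.

## IV. Exact Stochastic Filters on $\mathbb{SO}(3)$

### A. The Obstruction to Closure

For $N\in\mathbb R^{3\times3}$ define the symmetric operator

$$
G_N(Z)=\sum_j\big\langle N[\mathcal Qe_j]_\times,Z\big\rangle\,N[\mathcal Qe_j]_\times .
$$

It is the product of the map $x\mapsto N[\mathcal Qx]_\times$ with its adjoint. By (1),

$$
0\le G_N\le\sigma^2\|N\|^2\,\mathrm{Id},\qquad G_N(N)=0,\qquad \mathrm{Tr}\,G_N=-2\langle N,NC\rangle. \tag{7}
$$

Also $D_x\ell_N=-\ell_{N[x]_\times}$. With $X=HR$, this gives

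$$
\mathcal L^*\ell_N=\big\langle N([\bar\Omega]_\times+C),X\big\rangle,\qquad \Gamma(\ell_N,\ell_N)=\langle X,G_NX\rangle. \tag{8}
$$

Since $e^{-\ell}\mathcal L^*(e^\ell P)=\mathcal L^*P+\Gamma(\ell,P)+\big(\mathcal L^*\ell+\frac12\Gamma(\ell,\ell)\big)P$, equation (6) becomes

$$
\partial_tP=\mathcal L^*P+\Gamma(\ell,P)+\Big(\big\langle N([\bar\Omega]_\times+C)-A,X\big\rangle+\tfrac12\langle X,(G_N-S)X\rangle+c\Big)P. \tag{9}
$$

If all the data are used, then $S=\mathrm{Id}$, and the quadratic term in general raises the degree of $P$ by two. However, $\|X\|$ is constant. The quadratic term is therefore harmless whenever $S-G_N$ is a multiple of the identity. The term $\Gamma(\ell,P)$ still raises the degree by one. For isotropic noise, Lemma 1 shows that this can be offset through $A$. Indeed, the choices

$$
S=\lambda\,\mathrm{Id}+G_N,\qquad A=N\big([\bar\Omega]_\times+C-m\sigma^2\mathbf I_3\big),\qquad c=\tfrac12\lambda\|H\|^2 \tag{10}
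$$

turn (9) into

$$
\partial_tP=\mathcal L^*P+\Gamma(\ell_N,P)+m\sigma^2\ell_NP. \tag{11}
$$

It remains to choose the scalar $\lambda$ so that $0\le S\le\mathrm{Id}$ for all time, and to show that little is discarded.

### B. Exact Attitude Filter in Ito Sense

Fix an integer $m\ge0$. The filter of order $m$ has states $N\in\mathbb R^{3\times3}$ and $P\in\mathcal V_m$. The polynomial $P$ follows (11), and

$$
S=\big(1-\sigma^2\|N\|^2\big)^2\,\mathrm{Id}+G_N, \tag{12}
$$

$$
dN=N\big([\bar\Omega]_\times+C-m\sigma^2\mathbf I_3\big)dt+S\,dY+(S-S^2)^{1/2}dB, \tag{13}
$$

$$
p_t=\frac{P_t\,e^{\ell_{N_t}}}{\int P_t\,e^{\ell_{N_t}}}. \tag{14}
$$

Thus $N$ is a leaky integral of the data. What leaks out of the exponent at rate $m\sigma^2$ is transferred to the polynomial by the last term of (11).

**Theorem 1.** *Suppose that either $\mathcal Q=\sigma\mathbf I_3$ or $m=0$. Let $R_0$ have density proportional to $P_0e^{\ell_{N_0}}$, where $P_0\in\mathcal V_m$ and $\sigma\|N_0\|<1$. Then (11)–(13) have a unique strong solution on $[0,\infty)$, with $\sigma\|N_t\|<1$ and $P_t\in\mathcal V_m$ for all $t$. The process $S$ is a selection, and the filter is exact.*

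The uniform prior corresponds to $N_0=0$ and $P_0=1$. No restriction is placed on the noise levels.

**Proof:** Put $u=\sigma^2\|N\|^2$ and $\lambda=(1-u)^2$. On the ball $u<1$, (7) gives

$$
S\ge\lambda\,\mathrm{Id}>0,\qquad u(1-u)\,\mathrm{Id}\le\mathrm{Id}-S\le2u\,\mathrm{Id}. \tag{15}
$$

Hence $S^{1/2}$ is smooth in $N$ on this ball, and $(\mathrm{Id}-S)^{1/2}$ is smooth there except at $N=0$.

In the Frobenius norm, the derivative of the square root of a positive definite operator $M$ is at most the derivative of $M$ divided by $2\sqrt{\lambda_{\min}(M)}$. The derivative of $\mathrm{Id}-S$ is $O(\|N\|)$, and its least eigenvalue is at least $\sigma^2\|N\|^2(1-u)$. Both square roots are therefore Lipschitz on each smaller closed ball, uniformly in $t$. So (13) has a unique strong solution until $u$ reaches one.

By (4) and (5), with $A$ as in (10), this solution satisfies

$$
dN=A\,dt+S^{1/2}d\zeta=(A+SX)\,dt+S^{1/2}dW^1. \tag{16}
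$$

From (1) and (7) we have $S^{1/2}N=\sqrt\lambda\,N$ and $2\langle N,A\rangle+\mathrm{Tr}\,S=-2mu+9\lambda$. Ito's formula yields

$$
du=\sigma^2\big(-2mu+9\lambda+2\lambda\langle N,X\rangle\big)dt+2\sigma^2\sqrt\lambda\,\langle N,dW^1\rangle. \tag{17}
$$

The quadratic variation of $u$ has rate $4\sigma^2\lambda u$, and $|\langle N,X\rangle|\le\gamma\sqrt u$.

Consider the potential function $V=-\log(1-u)$. Its drift is

$$
\sigma^2\Big(-\frac{2mu}{1-u}+(1-u)\big(9+2\langle N,X\rangle\big)+2u\Big)\le\sigma^2(11+2\gamma).
$$

By optional stopping, $V$ reaches a level $k$ before time $t$ with probability at most $\big(V_0+\sigma^2(11+2\gamma)t\big)/k$. Letting $k\to\infty$ shows that $u$ never reaches one.

The first equality in (16) is an equation for $N$ driven by $\zeta$, with locally Lipschitz coefficients. Therefore $N$ is $\mathcal Z_t$-adapted. Together with (15), this shows that $S$ is a selection.

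If $\mathcal Q=\sigma\mathbf I_3$, the right side of (11) maps $\mathcal V_m$ into itself by Lemma 1. If $m=0$, it vanishes on constants for every $\mathcal Q$. In both cases (11) is a linear ordinary differential equation on $\mathcal V_m$ with continuous coefficients, so it has a unique global solution. By (9) and (10), this solution satisfies (6). Lemma 2 now gives exactness. ∎

### C. Exact Complementary Filter in Stratonovich Sense

Let $\mathcal Q=\sigma\mathbf I_3$, and consider the constant-gain filter

$$
d\hat R=\hat R[\bar\Omega]_\times dt+\sqrt2\,\sigma\,\hat R\,\mathcal P_a\big(\hat R^\top\!\circ dY\big),\qquad \hat R_0\in\mathbb{SO}(3), \tag{18}
$$

where $\circ$ denotes Stratonovich integration. This is a complementary filter in the sense of [12], with weight matrix $H$.

Suppose for example that $H=\mathbf I_3/r$, and write formally $R_y\,dt=r\,dY$ for the raw matrix of measurements. Then (18) reads

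$$
\dot{\hat R}=\hat R\big[\Omega_m-b-k_1\mathbf{vex}\,\mathcal P_a(R_y^\top\hat R)\big]_\times,\qquad k_1=\sqrt2\,\sigma/r .
$$

This is the form of the deterministic filter examined in [1, Sec. IV-A], with known bias.

Define the error $\tilde R=R\hat R^\top$ and the matrix Fisher density

$$
f_H(\tilde R)\propto\exp\big(\mathrm{Tr}\{H\tilde R\}/(\sqrt2\,\sigma)\big).
$$

**Theorem 2.** *Let $\mathcal Q=\sigma\mathbf I_3$, let $\hat R_0$ be deterministic, and let $\tilde R_0$ have density $f_H$.*

1. *The filter (18), with output $p_t(R)=f_H(R\hat R_t^\top)$, is exact. For every $t$, the error $\tilde R_t$ has density $f_H$ and is independent of $(\hat R_s)_{s\le t}$.*
2. *For every $T>0$,*
$$
\mathcal E^\star(T)\ge\sqrt2\,\sigma\int\mathrm{Tr}\{H\tilde R\}\,f_H(\tilde R)\,d\tilde R. \tag{19}
$$
3. *Let $H=\mathbf I_3/r$, $\kappa=1/(\sqrt2\sigma r)$ and $\mu=\frac13\int\mathrm{Tr}\{\tilde R\}f_H$. Then, for all $t$ and $T$,*
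$$
\mathbb E\|H(R_t-\hat R_t)\|^2\le\frac{2\kappa(1-\mu)}{\mu}\,\mathcal E^\star(T),
$$
*and the factor is $1+O(\sigma r)$ as $\sigma r\to0$.*

**Proof:** Put $k=\sqrt2\sigma$ and

$$
S(Z)=\hat R\,\mathcal P_a(\hat R^\top Z)=\tfrac12\big(Z-\hat RZ^\top\hat R\big).
$$

This is the orthogonal projection onto the tangent space at $\hat R$. Hence (18) has a unique global solution in $\mathbb{SO}(3)$.

The Ito rules are $dY\,dY^\top=dY^\top dY=3\mathbf I_3dt$ and $dY^\top M\,dY^\top=M^\top dt$ for any matrix $M$. They give $d\hat R\,dY^\top=dY^\top d\hat R=k\mathbf I_3dt$. The Wong–Zakai correction of (18) is therefore

$$
-\tfrac k4\big(d\hat R\,dY^\top\hat R+\hat R\,dY^\top d\hat R\big)=-\sigma^2\hat R\,dt .
$$

Since $S$ is a projection, $S\,dY=S^{1/2}d\zeta$. So $N=\hat R/k$ obeys

$$
dN=N\big([\bar\Omega]_\times-\sigma^2\mathbf I_3\big)dt+S^{1/2}d\zeta .
$$

This equation has smooth coefficients. Thus $\hat R$ is $\mathcal Z_t$-adapted and $S$ is a selection.

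The matrices $N[\sigma e_j]_\times=\hat R[e_j]_\times/\sqrt2$ form an orthonormal basis of the tangent space, so $S=G_N$. This is (10) with $\lambda=0$ and $m=0$, and $P=1$ solves (11). Since $\ell_N(R)=\mathrm{Tr}\{HR\hat R^\top\}/k$, Lemma 2 proves exactness. The conditional density of $\tilde R_t$ given $\mathcal Z_t$ is then the fixed density $f_H$, which gives the independence in part 1.

For part 2, write $\ell=\ell_{N_t}$. The coordinates of $SX$ in the above basis are $-\sigma D_{e_j}\ell$. They have mean zero under the density proportional to $e^\ell$, so $S\hat X=0$. Integration by parts under this density gives

$$
\mathbb E\|S(X-\hat X)\|^2=\sigma^2\,\mathbb E\sum_j(D_{e_j}\ell)^2=-\sigma^2\,\mathbb E[\Delta\ell]=2\sigma^2\,\mathbb E[\ell].
$$

The last expression is the right side of (19), and Lemma 3 applies.

In part 3, the error equals $6(1-\mu)/r^2$, and the right side of (19) equals $3\mu/(\kappa r^2)$. This gives the inequality. If $\theta$ is the angle of $\tilde R$, then $x=1-\cos\theta$ has density proportional to $\sqrt{x/(2-x)}\,e^{-2\kappa x}$ on $(0,2)$. Laplace's method gives $1-\mu=\frac23\mathbb E[x]=1/(2\kappa)+O(\kappa^{-2})$. ∎

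For $H=\mathbf I_3/r$, the traditional potential $\frac14\mathrm{Tr}\{\mathbf I_3-\tilde R\}$, multiplied by $4\kappa$, is thus a negative log-posterior up to an additive constant. This holds at every noise level. Remark 1 below shows that the initial law in Theorem 2 is the steady state of the filter.

### D. The Price of Exactness

For $m\ge1$ define

$$
\eta_m=\frac{36}{m}+\frac{4\gamma^2}{m^2}.
$$

**Theorem 3.** *Let $\mathcal Q=\sigma\mathbf I_3$, and run the filter of order $m\ge1$ from $N_0=0$ and $P_0=1$.*

1. *For any law of $R_0$ and all $t,x\ge0$,*
$$
\mathbb E\|\mathrm{Id}-S_t\|_{\rm op}\le\eta_m,\qquad \mathbb P\big\{\|\mathrm{Id}-S_t\|_{\rm op}\ge\eta_m+x\big\}\le e^{-mx/8}.
$$
2. *There is an absolute constant $c_0$ with the following property. If $R_0$ is uniform, $0<\varepsilon<1$, and*
$$
m\ge c_0\Big(\frac{\gamma}{\sqrt\varepsilon}+\frac1\varepsilon\log\frac{2+\gamma}{\varepsilon}\Big),
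$$
*then $\mathcal E(T)\le(1+\varepsilon)\,\mathcal E^\star(T)$ for every $T>0$.*
3. *For any law $\nu$ of $R_0$ and all $t\ge0$, with $\tau$ and $\delta$ as in Lemma 4,*
$$
\mathbb E\,\mathrm{KL}(p_t^\star\|p_t)\le\delta^{\lfloor t/\tau\rfloor}\,\mathrm{KL}(\nu\|\mathrm{Haar})+\tfrac\pi2\,\gamma e^{2\pi\gamma}\,\eta_m .
$$

For a uniform prior the first term in part 3 vanishes. By Pinsker's inequality, decisions based on $p_t$ are then within $O(m^{-1/2})$ of the Bayes risk for every bounded loss, uniformly in time.

**Proof:** *Part 1.* The existence of $N$ and equation (17) do not depend on the prior. Consider $f(u)=e^{mu/4}$. Use $\lambda\le1$ and $2\gamma\sqrt u\le mu+\gamma^2/m$ in (17). The drift of $f(u_t)$ is then at most

$$
\sigma^2f'(u)\Big(9+\frac{\gamma^2}{m}-\frac{mu}{2}\Big)
=\frac{m\sigma^2}{2}f'(u)\Big(\frac{\eta_m}{2}-u\Big)
\le\frac{m\sigma^2}{2}\Big(f\big(\tfrac{\eta_m}{2}\big)-f(u)\Big),
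$$

where the last step uses convexity. Since $u_0=0$, it follows that $\mathbb Ef(u_t)\le f(\eta_m/2)$ for all $t$. By (15), $\|\mathrm{Id}-S_t\|_{\rm op}\le2u_t$. The inequalities of Jensen and Markov give the two bounds.

*Part 2.* We first show that, for the uniform prior,

$$
\mathcal E^\star(T)\ge\frac{c_1\|H\|^2}{1+\gamma} \tag{20}
$$

with an absolute constant $c_1>0$. Draw an independent $\tilde R_0$ from $f_H$ and reveal $\hat R_0=\tilde R_0^\top R_0$. This can only reduce the Bayes error. Since $R_0$ is uniform, $\hat R_0$ is independent of $\tilde R_0$. Theorem 2 therefore applies conditionally on $\hat R_0$, and (19) holds for the uniform prior as well.

Put $h(R)=\mathrm{Tr}\{HR\}/\|H\|$ and $\psi(s)=\log\int e^{sh}$. The right side of (19) is $2\sigma^2s\,\psi'(s)$ at $s=\gamma/\sqrt2$. Under Haar measure, $h$ has mean $0$ and variance $1/3$, and $|h|\le\sqrt3$. Hence $\psi'(0)=0$ and $\psi''\ge\frac13e^{-2\sqrt3}$ on $[0,1]$. As $\psi$ is convex, $\psi'(s)\ge\frac13e^{-2\sqrt3}\min\{s,1\}$ for all $s\ge0$. This proves (20).

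Now suppose that $\eta_m\le\varepsilon/8$. By part 1, the event $\|\mathrm{Id}-S_t\|_{\rm op}>\varepsilon/4$ has probability at most $e^{-m\varepsilon/64}$. This event belongs to $\mathcal Z_t$, and $\mathbb E[\|X_t-\hat X_t\|^2|\mathcal Z_t]\le\|H\|^2$. Consequently

$$
\mathbb E\big\langle X-\hat X,(\mathrm{Id}-S)(X-\hat X)\big\rangle\le\tfrac\varepsilon4\,\mathbb E\|X-\hat X\|^2+\|H\|^2e^{-m\varepsilon/64}.
$$

Averaging in time and adding the inequality of Lemma 3 gives

$$
(1-\tfrac\varepsilon4)\,\mathcal E(T)\le\mathcal E^\star(T)+\|H\|^2e^{-m\varepsilon/64}.
$$

For a large enough $c_0$, the hypothesis on $m$ implies both $\eta_m\le\varepsilon/8$ and $e^{-m\varepsilon/64}\le c_1\varepsilon/(4+4\gamma)$. By (20), the right side is then at most $(1+\frac\varepsilon4)\mathcal E^\star(T)$. Finally, $(1+\frac\varepsilon4)/(1-\frac\varepsilon4)\le1+\varepsilon$.

*Part 3.* Let $\mathcal F_t$ be the filtration of $(Y,B)$. Since $B$ is independent of $(R,Y)$, the law of $R_t$ given $\mathcal F_t$ is $p_t^\star$.

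Fix $s\le t\le s+\tau$. Let $z$ and $z^\perp$ be the increment paths of $\zeta$ and $\zeta^\perp$ on $[s,t]$. The transformation (4) is invertible and $S$ is adapted to $\zeta$. Hence $\mathcal F_t$ is generated by $\mathcal F_s$, $z$ and $z^\perp$.

Work conditionally on $\mathcal F_s$, so that $N_s$ and $P_s$ are fixed. Let $\mathcal K'$ be the kernel that takes $R_s$ to the law of $(R_t,z)$. Let $\Pi$ be the true conditional law of $(R_t,z,z^\perp)$, and let $\mathbb W$ be Wiener measure.

For every prior, the law of the retained record on a bounded interval is equivalent to $\mathbb W$. The conclusion of Theorem 1 that $p_s$ is a density therefore holds for every $\nu$. Apply Theorem 1 again from time $s$. It shows that under $p_s\mathcal K'\otimes\mathbb W$, the law of $R_t$ given $(z,z^\perp)$ is $p_t$. The chain rule for relative entropy, used in two orders, gives

$$
\begin{aligned}
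\mathbb E\big[\mathrm{KL}(p_t^\star\|p_t)\,\big|\,\mathcal F_s\big]
&\le\mathrm{KL}(\Pi\,\|\,p_s\mathcal K'\otimes\mathbb W)\\
&=\mathrm{KL}(p_s^\star\mathcal K'\|p_s\mathcal K')+\mathbb E_\Pi\,\mathrm{KL}\big(\mathrm{Law}_\Pi(z^\perp|R_t,z)\,\big\|\,\mathbb W\big).
\end{aligned} \tag{21}
$$

Consider the last term. By convexity, it can only increase if we condition on the whole attitude path in place of $R_t$. By the second equality in (16), $z$ is a function of this path and of $W^1$, and both are independent of $W^2$. Given the attitude path and $z$, (5) then shows that $z^\perp$ is a Brownian motion with a known drift. By the Cameron–Martin formula and part 1, the expectation of the last term of (21) is at most

$$
\tfrac12\,\mathbb E\int_s^t\big\langle X_v,(\mathrm{Id}-S_v)X_v\big\rangle dv\le\tfrac12\|H\|^2\tau\,\eta_m=\tfrac\pi4\gamma\,\eta_m .
$$

The other term on the last line of (21) is at most $\mathrm{KL}(p_s^\star\|p_s)$, by data processing. If $t=s+\tau$, then $\mathcal K'$ is the kernel $\mathcal K$ of Lemma 4 followed by a kernel that does not depend on $R_s$, namely drawing $B$ and running the filter. The bound then improves by the factor $\delta$.

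With $J_t=\mathbb E\,\mathrm{KL}(p_t^\star\|p_t)$, we have shown

$$
J_t\le J_0+\tfrac\pi4\gamma\eta_m\quad(0\le t<\tau),\qquad J_{t+\tau}\le\delta J_t+\tfrac\pi4\gamma\eta_m\quad(t\ge0).
$$

Iterating and using $1/(1-\delta)=2e^{2\pi\gamma}$ completes the proof. ∎

**Remark 1.** Repeat the proof of part 3 with $\mathcal Z_s$ in place of $\mathcal F_s$ and without $z^\perp$. The last term of (21) disappears. For isotropic gyro noise and any true prior $\nu$, one obtains

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(R_t|\mathcal Z_t)\,\big\|\,p_t\big)\le\delta^{\lfloor t/\tau\rfloor}\,\mathrm{KL}(\nu\|p_0).
$$

This applies to the filters of both Theorems 1 and 2. A filter started with the wrong prior thus regains exactness at an exponential rate, provided the initial relative entropy is finite.

### E. Unknown Covariance and Arbitrary Motion

So far the gyro reading has been a known input and the attitude has been random. We now let the motion be arbitrary and place the noise in the gyro output. As in [1], its covariance is unknown and time-variant.

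Let $\beta$, $W$, $B$ and $B'\in\mathbb R^3$ be independent standard Brownian motions of a common filtration, and let $R_0$ be measurable at time zero. Keep (3), and replace (2) by

$$
\dot R=R[\Omega]_\times,\qquad d\Theta=(\Omega+b)\,dt+\mathcal Q\,d\beta. \tag{22}
$$

Here $\Theta$ is the integrated gyro output. The process $\Omega$ is progressively measurable and locally integrable, so it may depend on earlier estimates. The process $\mathcal Q$ is continuous and adapted, with $\mathcal Q\mathcal Q^\top\le\sigma^2\mathbf I_3$. The filter knows $b$, $\sigma$ and $H$, but not $R_0$, $\Omega$ or $\mathcal Q$.

In continuous time, $\mathcal Q\mathcal Q^\top$ is observable as the left derivative of the quadratic covariation of $\Theta$. At time zero, draw a uniform rotation $\Phi_0$ independent of $R_0$. Then compute

$$
\begin{aligned}
d\bar\Theta&=d\Theta-b\,dt+(\sigma^2\mathbf I_3-\mathcal Q\mathcal Q^\top)^{1/2}dB',\\
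d\Phi&=\Phi[d\bar\Theta]_\times-\sigma^2\Phi\,dt,\qquad dY'=dY\,\Phi^\top .
\end{aligned} \tag{23}
$$

Run the filter of order $m$ on $Y'$, with zero input, noise matrix $\sigma\mathbf I_3$, $N_0=0$ and $P_0=1$.

**Theorem 4.** *In this setting, $p_t$ is the conditional density of $R_t\Phi_t^\top$ given $\mathcal Z_t$. In particular, if $\mathcal C_t$ is a $\mathcal Z_t$-measurable region with $\int_{\mathcal C_t}p_t=1-\alpha$, then*

$$
\mathbb P\{R_t\in\mathcal C_t\Phi_t\}=1-\alpha .
$$

*This holds for every $t$, every order $m$, and every $R_0$, $\Omega$ and $\mathcal Q$ as above.*

**Proof:** By Lévy's characterization, $d\bar\Theta=\Omega\,dt+\sigma\,d\bar\beta$ for a standard Brownian motion $\bar\beta$. The equation for $\Phi$ is then the Ito form of $d\Phi=\Phi[\circ\,d\bar\Theta]_\times$, so $\Phi_t\in\mathbb{SO}(3)$.

Put $R'=R\Phi^\top$, $d\beta'=\Phi\,d\bar\beta$ and $dW'=dW\,\Phi^\top$. The terms in $\Omega$ cancel, which leaves

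$$
dR'=-\sigma^2R'\,dt-\sigma R'[d\beta']_\times,\qquad dY'=HR'\,dt+dW'.
$$

By Lévy's characterization again, $(\beta',W',B)$ is a standard Brownian motion of the common filtration. It is therefore independent of $R'_0=R_0\Phi_0^\top$, which is uniform. Thus $(R',Y')$ satisfies (2), (3) and Assumption 1 with isotropic noise and zero input. Theorem 1 gives the claim. ∎

### F. Exact Attitude Filters: Ito vs Stratonovich

The Ito filter (11)–(14) has the following features.

1. It is exact from complete ignorance of the attitude, for any reference vectors.
2. For isotropic gyro noise, its loss can be made arbitrarily small by raising the order.
3. For fixed $\varepsilon$, the order prescribed by part 2 of Theorem 3 corresponds to $O((1+\gamma)^3)$ states. This guarantee is therefore most economical for noisy sensors.

The Stratonovich filter (18) has the following features.

1. It stores only $\hat R$.
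2. It is exact in steady state, for isotropic gyro noise.
3. When $H$ is also isotropic, it approaches the Bayes error as the noise decreases.

Three limits of the analysis should be kept in mind. The discarded fraction is bounded in mean and in probability, not along every path. The constant in part 3 of Theorem 3 is exponential in $\gamma$. Finally, when $\mathcal Q\mathcal Q^\top\ne\sigma^2\mathbf I_3$, the noise added in (23) is a further loss that does not vanish as $m$ grows.

## V. Conclusion

Gyro noise prevents the matrix Fisher family from closing under the attitude filtering equation. The offending quadratic term can be cancelled by choosing, through feedback, which part of the vector measurements to retain. For isotropic noise and known bias, this gives exact finite-dimensional filters on $\mathbb{SO}(3)$ that approach the full Bayesian filter uniformly in time. It also identifies a suitably weighted complementary filter as an exact Bayesian filter in steady state. Two questions are not settled here: whether the loss can be made to vanish for anisotropic gyro noise, and whether an unknown bias can be included exactly.

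## Appendix A: Proofs of Lemmas 2 and 4

**Proof of Lemma 2:** The process $c$ changes $P_t$ only by a positive scalar factor, so take $c=0$. Fix $t$, and put

$$
L_s=\exp\Big(\int_0^s\langle S^{1/2}X,d\zeta\rangle-\tfrac12\int_0^s\langle X,SX\rangle\,dv\Big).
$$

The integrands are bounded. By (5) and Girsanov's theorem, under $d\mathbb P^0=L_t^{-1}d\mathbb P$ the record $\zeta$ is a Brownian motion on $[0,t]$ independent of $(R_0,\beta)$. The law of $(R_0,\beta)$ is unchanged. For smooth $\varphi$, Bayes' rule gives

$$
\mathbb E[\varphi(R_t)|\mathcal Z_t]=\frac{\mathbb E^0[\varphi(R_t)L_t|\mathcal Z_t]}{\mathbb E^0[L_t|\mathcal Z_t]}. \tag{24}
$$

Write $g_s(R)=\langle A_s,HR\rangle+\frac12\langle HR,S_s(HR)\rangle$. The processes $N$ and $X$ have zero covariation. Integration by parts therefore gives

$$
\Lambda_s:=L_se^{-\ell_s(R_s)}=\exp\Big(-\ell_0(R_0)-\int_0^s\langle N,dX\rangle-\int_0^sg_v(R_v)\,dv\Big),
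$$

where $\langle N,dX\rangle=\mathcal L\ell\,ds-\sum_jD_{\mathcal Qe_j}\ell\,d\beta_j$.

Condition on $\mathcal Z_t$ under $\mathbb P^0$. Then $N$, $A$ and $S$ are fixed continuous paths, and $R$ still solves (2). Let $\phi$ solve the backward equation

$$
\partial_s\phi+\mathcal L\phi-\Gamma(\ell,\phi)+\big(\tfrac12\Gamma(\ell,\ell)-\mathcal L\ell-g\big)\phi=0,\qquad \phi_t=\varphi\,e^{\ell_t}. \tag{25}
$$

Its spatial operator is a sum of squares of vector fields, plus a drift and a potential. The coefficients are smooth in $R$ and continuous in time. On a compact manifold, the Feynman–Kac formula and the smoothness of stochastic flows give a classical solution of such an equation, without any ellipticity assumption [22].

By Ito's formula and (25), $\Lambda_s\phi_s(R_s)$ has zero drift. All coefficients are bounded, so it is a martingale. Hence

$$
\mathbb E^0[\varphi(R_t)L_t|\mathcal Z_t]=\frac{\int\phi_0P_0}{\int P_0e^{\ell_0}} .
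$$

The spatial operator in (25) is $\phi\mapsto e^{\ell}\mathcal L(e^{-\ell}\phi)-g\phi$, which is the adjoint of the operator in (6). So $\int\phi_sP_s$ is constant in $s$, and $\int\phi_0P_0=\int\varphi\,e^{\ell_t}P_t$. Substitution in (24) proves the lemma. ∎

**Proof of Lemma 4:** Two standard facts are used, with total variation distance $\mathrm{TV}$ normalized to $[0,1]$.

1. If $\mathrm{TV}(\mathcal K(x,\cdot),\mathcal K(x',\cdot))\le\delta$ for all $x,x'$, then $\mathcal K$ contracts relative entropy by the factor $\delta$ [23].
2. For any two probability laws, $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ [24, Lemma 2.6].

It therefore suffices to bound the relative entropy between any two rows of $\mathcal K$ by $2\pi\gamma$.

Take $s=0$ without loss of generality. Write two initial attitudes as $R_0$ and $\exp(\theta[x]_\times)R_0$, with $\|x\|=1$ and $0\le\theta\le\pi$. Let $(R,Y)$ start from $R_0$, and put

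$$
R'_t=\exp\big((1-t/\tau)\,\theta[x]_\times\big)R_t .
$$

Then $R'$ starts from the second attitude, and $R'_\tau=R_\tau$. The pair $(R',Y)$ satisfies (2) and (3) with the noises

$$
d\beta'=d\beta+\frac{\theta}{\sigma\tau}R'^\top x\,dt,\qquad dW'=dW+H(R-R')\,dt .
$$

By Girsanov's theorem, these are independent Brownian motions under a measure $\mathbb P'$ with

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{\pi^2}{2\sigma^2\tau}+2\|H\|^2\tau=2\pi\gamma .
$$

The two rows of $\mathcal K$ are the laws of $(R_\tau,Y)$ under $\mathbb P$ and $\mathbb P'$. Data processing completes the proof. ∎

## Appendix B: Quaternion Representation

For a unit quaternion $q=(q_0,\mathbf q)$, the attitude is

$$
R=(q_0^2-\|\mathbf q\|^2)\mathbf I_3+2\mathbf q\mathbf q^\top+2q_0[\mathbf q]_\times .
$$

A linear function becomes $\langle F,R\rangle=q^\top Kq$, where $K$ is Davenport's matrix

$$
K=\begin{bmatrix}\mathrm{Tr}\{F\}&\mathbf{vex}(F-F^\top)^\top\\ \mathbf{vex}(F-F^\top)&F+F^\top-\mathrm{Tr}\{F\}\mathbf I_3\end{bmatrix}.
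$$

**Proof of Lemma 1:** The nine entries of $R$ and the function $\|q\|^2=1$ span the quadratic forms on $\mathbb R^4$. Hence $\mathcal V_m$ is the space of homogeneous polynomials of degree $2m$ in four variables, restricted to the unit sphere. This gives the dimension.

With $\odot$ denoting the quaternion product, $D_xP=\frac12\nabla P^\top\big(q\odot(0,x)\big)$. The vectors $q$ and $q\odot(0,e_j)$, $j=1,2,3$, form an orthonormal basis of $\mathbb R^4$. For $\ell=q^\top Kq$, Euler's identity therefore gives

$$
\sum_j(D_{e_j}\ell)(D_{e_j}P)=\tfrac14\Big(\nabla\ell^\top\nabla P-(q^\top\nabla\ell)(q^\top\nabla P)\Big)=\tfrac12(Kq)^\top\nabla P-m\,\ell P .
$$

The polynomial $(Kq)^\top\nabla P$ is homogeneous of degree $2m$. ∎

For isotropic gyro noise, let $K$ be built from $F=HN$. The polynomial equation (11) then takes the form

$$
\partial_tP=-D_{\bar\Omega}P+\tfrac12\sigma^2\Delta P+\tfrac12\sigma^2(Kq)^\top\nabla P .
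$$

For example, the filter of order one outputs a density proportional to $(q^\top Mq)\exp(q^\top Kq)$. The matrix $N$ follows (13), and the symmetric $4\times4$ matrix $M$ follows

$$
\dot M=\tfrac12(\Xi M-M\Xi)+\sigma^2\big(\tfrac14\mathrm{Tr}\{M\}\mathbf I_4-M\big)+\tfrac12\sigma^2(KM+MK),\qquad 
\Xi=\begin{bmatrix}0&-\bar\Omega^\top\\ \bar\Omega&-[\bar\Omega]_\times\end{bmatrix}.
$$
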